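# Adjoint Broyden à la Kantorovich: Worst Case Rates of the Sliding Window on Symmetric Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

With unlimited memory the adjoint Broyden method reproduces FOM or GMRES on affine problems. We study its limited memory version, which keeps the $m$ latest directions, on symmetric positive definite systems of condition number at most $\kappa$. Worst cases refer to exact arithmetic, all dimensions and all orthonormal initial windows. For full steps the worst convergence factor is exactly $(\kappa-1)/(\kappa+m)$ whenever $\kappa+m\ge\binom{m+2}{3}$. As $m\to\infty$ it tends to $\cos\theta$, where $\tan\theta-\theta=\pi/(\kappa-1)$. The number of steps per digit is of order $\kappa/m+\kappa^{2/3}$, so that no window length recovers the Chebyshev order $\sqrt\kappa$. With the exact line-search the method always converges, but its worst case is at least of order $\kappa^2/m+\kappa$. From the standard initialization, the lower bounds for full steps are realized on arbitrarily small smooth perturbations of affine problems. For fixed $m$ the $\kappa^2$ slowdown of the line-search occurs from that initialization on affine problems themselves.

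**Keywords:** adjoint Broyden update, limited memory, restarted GMRES, Kantorovich bound, Fejér kernel, Selberg majorant

## 1 Introduction and Motivation

Griewank, Schlenkrich and Walther [GSW07] showed that on affine problems the adjoint Broyden method generates the FOM iterates if full steps are taken, and the GMRES iterates if the line-search is exact. They also proposed a *periodic* version, in which each new direction overwrites the oldest of $m$ stored ones. On a Poisson problem it needed about half as many steps as GMRES($m$). They suggested that this is because a sliding window is always full, while a restarted one is on average half empty. We ask what the sliding window can guarantee on such symmetric positive definite problems, and whether a long enough window restores the rate of the full memory method.

Several truncated methods, among them limited memory BFGS and DIOM, coincide with conjugate gradients (CG) in this setting [KON98, BCD+26]. The periodic method does not. With full steps it minimizes the energy over the span of the last $m$ gradients. Such subspaces are familiar from reduced-Hessian methods, where Gill and Leonard [GL03], following Siegel, store search directions instead in order to retain finite termination. Limited memory steepest descent [CG18] uses the same gradients, but only to select step sizes. For the subspace iteration itself the best bound known to us is the factor $(\kappa-1)/(\kappa+1)$ of Kantorovich [Kan48], which is inherited from steepest descent and does not improve with $m$. For the periodic method with line-search we know of no earlier convergence result.

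In the worst case over all initial windows we obtain the following orders for the number of steps per digit, for large $\kappa$ and uniformly in $m$. The first row is classical.

| method | steps per digit |
|---|---|
| CG or GMRES, restarted every $m$ steps | $O(\kappa/m+\kappa^{1/2})$ |
| sliding window, full steps | $\Theta(\kappa/m+\kappa^{2/3})$ |
| sliding window, exact line-search | finite, but $\Omega(\kappa^2/m+\kappa)$ |

For full steps we find the exact rate up to $m\approx(6\kappa)^{1/3}$, and its exact limit as $m\to\infty$. The upper bounds use a device from Selberg's treatment of the large sieve, namely majorization by a function whose frequencies are annihilated by orthogonality [Vaa85, Mon94]. The lower bounds come from cyclic runs that generalize the zigzag of steepest descent [Aka59]. Closest in spirit is the work of Lerman and Zhang [LZ26], who use trigonometric moments and orbits of orthogonal matrices to decide when windowed Anderson acceleration beats the underlying fixed point iteration. Circulant examples for Orthomin appear in [DS11].

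Section 2 fixes the method and the notation. Section 3 contains two lemmas, from which the main theorem on full steps follows in Section 4. The line-search is treated in Section 5, and Section 6 compares both variants with restarting.

## 2 Description of the periodic method

Unless stated otherwise $F(x)=Ax-b$, where $A\in\mathbb R^{n\times n}$ is symmetric and scaled so that its spectrum lies in $[1/\kappa,1]$, with $\kappa>1$. We write

$$B=A^{-1},\qquad \langle u,w\rangle_B=u^\top Bw,\qquad F_k=F(x_k),\qquad N=m+1\ge2 .$$

Thus $I\preceq B\preceq\kappa I$ and $\|F_k\|_B=\|x_k-x_*\|_A$. Norms and orthogonality without a qualifier are Euclidean.

### The Sliding Window

The adjoint Broyden update along a unit vector $v_j$ maps a matrix $M$ to $M-v_jv_j^\top(M-F'(x_j))$. Deleting old columns from the compact representation in [GSW07, Lemma 4] amounts to applying only the $m$ latest updates to $\iota I$. We call their directions the *window*, and denote its span by $\mathcal V_k$ and the orthogonal projector onto $\mathcal V_k$ by $P_k$. If the window is orthonormal and all $F'(x_j)$ equal $A$, the result is

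$$A_k=\iota(I-P_k)+P_kA. \tag{1}$$

For the step $s=-A_k^{-1}F_k$ the tangent and the secant option both give the new direction $(A_k-A)s=-(F_k+As)$. Signs of directions do not affect (1), so the method reads as follows.

**Algorithm 1 (Periodic adjoint Broyden)**

**Initialize:** Choose $x_0$, a scalar $\iota\in[1/\kappa,1]$ and a window $(\dots,v_{-1},v_0)$ of at most $m$ orthonormal vectors.

**Iterate:** Compute $s_{k+1}=-A_k^{-1}F_k$ and $z_{k+1}=F_k+As_{k+1}$. Set $x_{k+1}=x_k+\alpha_{k+1}s_{k+1}$, where either always $\alpha_{k+1}=1$ (*full steps*) or always $\alpha_{k+1}\in\mathbb R$ minimizes $\|F_{k+1}\|$ (*exact steps*).

**Update:** Stop if $F_{k+1}=0$. Otherwise append $v_{k+1}=\pm z_{k+1}/\|z_{k+1}\|$ to the window and keep its $m$ latest members.

The initialization of [GSW07] uses the single vector $v_0=F_0/\|F_0\|$ and $\iota=\|Av_0\|$. We call it the *cold start*. Other windows matter because on a nonlinear problem the iteration reaches the nearly affine region with the directions it has collected on the way. Proposition 7 makes this precise.

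**Definition 2 (Effort)**
*The convergence factor of a run is $\rho=\limsup\|F_k\|^{1/k}$, with $\rho=0$ in case of termination. Its effort is $T=\rho/(1-\rho)$. The suprema of $T$ over all $n$, $A$, $b$ and initializations are denoted by $T^{\rm full}_m(\kappa)$ and $T^{\rm exact}_m(\kappa)$.*

Since $T\le1/\ln(1/\rho)\le T+1$, the effort is up to one step the asymptotic cost of gaining a factor $\mathrm e$.

### Projection Properties

**Lemma 3 (One Step)**

*(i) The matrix $A_k$ is nonsingular, and $z_{k+1}$ is the unique vector $z$ with*

$$z\perp\mathcal V_k\qquad\text{and}\qquad B(z-F_k)+F_k/\iota\in\mathcal V_k. \tag{2}$$

*In particular any $N$ consecutive directions are orthonormal.*

*(ii) If $F_k\in\mathcal V_k$, then $x_k+s_{k+1}$ minimizes $\|x-x_*\|_A$ over $x_k+\mathcal V_k$, and $\langle z_{k+1},F_k\rangle_B=\|z_{k+1}\|_B^2$.*

*(iii) If $n=N$, the window has $m$ members and the unit vector $v$ is orthogonal to it, then*

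$$z_{k+1}=\frac{v^\top(B-I/\iota)F_k}{v^\top Bv}\;v. \tag{3}$$

**Proof:** By (1) the equation $A_ks=-F_k$ splits into $P_k(F_k+As)=0$ and $(I-P_k)(F_k+\iota s)=0$. This is (2) for $z=F_k+As$. A nullvector $s$ of $A_k$ satisfies $s\in\mathcal V_k$ and $As\perp\mathcal V_k$, hence $s=0$. If $F_k\in\mathcal V_k$, then (2) becomes the Galerkin condition $s_{k+1}\in\mathcal V_k$, $z_{k+1}\perp\mathcal V_k$, and $z_{k+1}^\top s_{k+1}=0$ is the identity in (ii). In (iii) the vector $z$ is a multiple of $v$, and we multiply the second relation in (2) by $v^\top$. □

With full steps $F_k=z_k$ for $k\ge1$, so that (ii) applies from then on and $\iota$ plays no role. With exact steps $F_{k+1}$ is the point of least norm on the line through $F_k$ and $z_{k+1}$.

## 3 Majorants and cyclic runs

A bound for a single step cannot exploit the orthogonality of $N$ consecutive residuals. We therefore estimate a whole run at once.

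**Lemma 4 (Majorant Bound)**
*Let $0<\rho<1$, and let $Q$ be a real trigonometric polynomial of degree at most $m$ and mean value $\bar Q$ such that*

$$Q(t)\ge\max\{\cos t-\rho,\,0\}\quad\text{for all }t,\qquad(\kappa-1)\bar Q\le\rho .$$

*Then every run with full steps and $v_0$ parallel to $F_0$ satisfies $\|F_k\|_B\le\mathrm e\,\rho^k\|F_0\|_B$ for all $k$. Every run with full steps has a convergence factor of at most $\rho$.*

**Proof:** Let $k\ge1$ and $F_k\ne0$. Put $u_j=F_j/\|F_j\|_B$ and $U(t)=\sum_{j=0}^ku_j\mathrm e^{\mathrm ijt}$. By Lemma 3(ii),

$$c_j\equiv\|F_j\|_B/\|F_{j-1}\|_B=\langle u_{j-1},u_j\rangle_B .$$

We have $\|U\|^2\le\|U\|_B^2\le\kappa\|U\|^2$. Considering both signs of $\cos t-\rho$ we obtain

$$(\cos t-\rho)\,\|U(t)\|_B^2\le\big[\cos t-\rho+(\kappa-1)Q(t)\big]\,\|U(t)\|^2 .$$

The bracket has degree at most $m$. The Fourier coefficients of $\|U(t)\|^2$ of orders $\pm1,\dots,\pm m$ vanish by Lemma 3(i). Taking mean values therefore gives

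$$\sum_{j=1}^kc_j-(k+1)\rho\le\big[(\kappa-1)\bar Q-\rho\big]\sum_{j=0}^k\|u_j\|^2\le0 .$$

By the inequality of arithmetic and geometric means, $c_1\cdots c_k\le(1+1/k)^k\rho^k\le\mathrm e\rho^k$. For an arbitrary initialization the same argument applies from the index 1 on. □

In dimension $N$ the window must cycle through a fixed orthonormal basis, which leads to explicit runs.

**Lemma 5 (Cyclic Runs)**
*Let $h=\pi/N$ and $r\in\{1,\dots,m\}$. There are an admissible matrix $A^{(r)}\in\mathbb R^{N\times N}$ and a run with full steps whose residuals are parallel to the coordinate vectors $e_0,\dots,e_m$ in cyclic order and shrink at each step by the factor*

$$\rho_r=\frac{\kappa-1}{N+(\kappa-1)r}\cdot\frac{\sin rh}{\sin h}.$$

**Proof:** Define the orthogonal matrix $Z$ by $Ze_j=e_{j+1}$ for $j<m$ and $Ze_m=(-1)^{r-1}e_0$. Put $v_k=Z^ke_0$ for $k\in\mathbb Z$. The eigenvalues of $Z$ are the $N$-th roots of $(-1)^{r-1}$, and all components of its unit eigenvectors have modulus $N^{-1/2}$.

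Let $\Pi$ be the spectral projector for the $r$ eigenvalues $\mathrm e^{\mathrm it}$ with $t=(r-1)h,(r-3)h,\dots,-(r-1)h$. It is real and symmetric and commutes with $Z$. Hence

$$v_k^\top\Pi v_k=\frac rN,\qquad v_{k+1}^\top\Pi v_k=\frac1N\sum_t\cos t=\frac{\sin rh}{N\sin h}.$$

Let $A^{(r)}$ be the inverse of $B=I+(\kappa-1)\Pi$. Start with $F_0=v_0$ and the window $(v_{1-m},\dots,v_0)$. Then (3) gives $F_k=\rho_r^kv_k$ by induction. □

## 4 The rate for full steps

Let $\theta\in(0,\pi/2)$ solve $\tan\theta-\theta=\pi/(\kappa-1)$, and define

$$\tau_m=\frac{\kappa-1}{m+1},\qquad \tau_*=\frac{\cos\theta}{1-\cos\theta}.$$

The number $\tau_*$ does not depend on $m$, and $\tau_*\sim2\,(\kappa/3\pi)^{2/3}$ as $\kappa\to\infty$.

We need Selberg's majorants [Mon94, Ch. 1], [Vaa85]. For $0<u<\pi$ there is a nonnegative trigonometric polynomial $S_u$ of degree at most $m$ with $S_u\ge1$ on $[-u,u]$ and mean value $u/\pi+1/(m+1)$. Its coefficients depend continuously on $u$.

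**Theorem 6** *For all $m\ge1$ and $\kappa>1$ the following holds.*

*(i) If $\kappa+m\ge\binom{m+2}3$, then $T_m^{\rm full}(\kappa)=\tau_m$. That is, the worst convergence factor is exactly*

$$\frac{\kappa-1}{\kappa+m}.$$

*(ii) In every case*

$$\max\{\tau_m,\tau_*\}\;\le\;T_m^{\rm full}(\kappa)\;\le\;\tau_m+\tau_* .$$

*In particular the worst convergence factor is never smaller than $\cos\theta$ and tends to $\cos\theta$ as $m\to\infty$.*

*(iii) Let $T$ be the upper bound from (ii), or that from (i) where it applies. If $v_0$ is parallel to $F_0$, as in the cold start, then for all $k$*

$$\|x_k-x_*\|_A\le\mathrm e\,\Big(\frac T{T+1}\Big)^k\|x_0-x_*\|_A .$$

**Proof:** Both upper bounds will be derived from Lemma 4, which then also proves (iii).

For (i) let $\rho=\rho_1=(\kappa-1)/(\kappa+m)$. This factor is attained by Lemma 5, and its effort is $\tau_m$. Consider the scaled Fejér kernel

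$$Q(t)=\frac{1-\rho}{N^2}\,\Big|\sum_{j=0}^m\mathrm e^{\mathrm ijt}\Big|^2=\frac{1-\rho}{N^2}\sum_{j,l=0}^m\cos\big((j-l)t\big).$$

It is nonnegative, and $(\kappa-1)\bar Q=(\kappa-1)(1-\rho)/N=\rho$. For integers $j$ we have $1-\cos jt\le j^2(1-\cos t)$, and $\sum_{j,l}(j-l)^2=N^2(N^2-1)/6$. Consequently

$$Q(t)\ge1-\rho-(1-\rho)\frac{N^2-1}{6}\,(1-\cos t).$$

As $1-\rho=N/(\kappa+m)$, the hypothesis says precisely that $(1-\rho)(N^2-1)\le6$. Thus $Q(t)\ge\cos t-\rho$, and Lemma 4 applies.

For the upper bound in (ii) put $\xi=1/(\tau_m+\tau_*)$ and $\rho=\cos\vartheta=1/(1+\xi)$, with $0<\vartheta<\pi/2$. Let

$$Q(t)=\int_0^\vartheta S_u(t)\sin u\,du .$$

Then $Q\ge0$, and for $|t|\le\vartheta$ we have $Q(t)\ge\int_{|t|}^\vartheta\sin u\,du=\cos t-\rho$. Integrating the mean values gives

$$\frac{(\kappa-1)\bar Q}{\rho}=\frac{\kappa-1}{\pi}(\tan\vartheta-\vartheta)+\tau_m\,\xi. \tag{4}$$

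Regard the first term on the right as a function of $\xi=\sec\vartheta-1$. Its derivative is $(\kappa-1)\sin\vartheta/\pi$, so it is convex. It vanishes at $0$ and equals $1$ at $1/\tau_*$. At our value $\xi\le1/\tau_*$ it is therefore at most $\tau_*\xi$. Hence (4) is at most $1$, and Lemma 4 applies.

For the lower bound in (ii), the run with $r=1$ has effort $\tau_m$. It remains to find $r$ with $\rho_r\ge\cos\theta$. By the definition of $\theta$ this inequality is equivalent to

$$\psi(r)\equiv\frac h{\sin h}\sin rh-rh\cos\theta\;\ge\;\sin\theta-\theta\cos\theta. \tag{5}$$

Write $\theta=(j+\lambda)h$ with an integer $j$ and $0\le\lambda<1$. Then $0\le j<N/2$, so that $j+1\le m$, and

$$\sin\theta=\frac{\sin((1-\lambda)h)\sin jh+\sin(\lambda h)\sin((j+1)h)}{\sin h}\le\frac h{\sin h}\big[(1-\lambda)\sin jh+\lambda\sin((j+1)h)\big].$$

Subtracting $\theta\cos\theta$ shows that $(1-\lambda)\psi(j)+\lambda\psi(j+1)$ is at least the right side of (5). So (5) holds for $r=j$ or $r=j+1$. That index is not $0$, because $\psi(0)=0$ and the right side is positive. □

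For $m=1$ the hypothesis of (i) always holds, and we recover the Kantorovich factor. For $m=2$ the factor is $(\kappa-1)/(\kappa+2)$ for all $\kappa\ge2$. In general, enlarging the window reduces the worst case effort in proportion to $m+1$ until $m\approx(6\kappa)^{1/3}$. For large $\kappa$, all further memory can save less than another 20 percent.

### Cold Starts

The windows of Lemma 5 are in general not Lanczos bases, so one might hope that the cold start avoids them. An arbitrarily weak nonlinearity suffices to reach them. For nonlinear $F$ and full steps, the secant and residual options of [GSW07] both give $v_{k+1}=\pm F_{k+1}/\|F_{k+1}\|$. This is the iteration meant below.

**Proposition 7 (Realization from the Cold Start)**
*Let $1\le r\le m$, $A=\operatorname{diag}(A^{(r)},1)$ and $\varepsilon>0$. There is a $C^\infty$ gradient map $F$ on $\mathbb R^{m+2}$, with $\|F'(x)-A\|\le\varepsilon$ everywhere and $F(x)=Ax$ near $0$, for which a cold started run with full steps converges to $0$ with factor $\rho_r$.*

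**Proof:** Let $\eta>0$ be small. We first construct nonzero vectors $g_0,g_1,\dots$, any $N$ consecutive ones being orthogonal, such that

$$\|g_{k+1}-z_{k+1}\|\le(\kappa+1)\eta\,\|g_k\|. \tag{6}$$

Here $z_{k+1}$ is defined by (2) with $F_k=g_k$ and with $\mathcal V_k$ spanned by the $m$ latest $g_j$, or by all of them while there are fewer.

The space $E=\operatorname{span}\{e_0,\dots,e_m\}$ is invariant under $A$. Choose $0\ne g_0\in E$. For $k<m$ take $g_{k+1}=z_{k+1}\in E$. If this vanishes, take instead a vector in $E$ of length $\eta\|g_k\|$ that is orthogonal to its predecessors. The normalized vectors $g_0,\dots,g_m$ and $e_N$ form the columns $0,\dots,N$ of an orthogonal matrix $W$.

For $k\ge m$ let $i=(k+1)\bmod N$, so that the window consists of the columns of $W$ other than $i$ and $N$. Multiply $W$ from the right by a rotation $G_i(\phi)$ in the coordinate plane $(i,N)$, with an angle that is at our disposal. Let $g_{k+1}$ be the orthogonal projection of $z_{k+1}$ onto the new column $i$. If this vanishes, take $\eta\|g_k\|$ times that column. With $w$ the new last column, the error in (6) is at most $|w^\top z_{k+1}|+\eta\|g_k\|$.

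By Lemma 3(ii), $z_{k+1}=g_k+As$ with $s\in\mathcal V_k$ and $s^\top As=-s^\top g_k$, whence $\|s\|\le\kappa\|g_k\|$. Since $w\perp\mathcal V_k$ and $Ae_N=e_N$,

$$|w^\top z_{k+1}|=|(w-e_N)^\top(A-I)s|\le\kappa\,\|w-e_N\|\,\|g_k\| .$$

Thus (6) holds as long as $\|w-e_N\|\le\eta$.

By inserting zero angles we may apply the $G_i$ in any order. For distinct $i,j\le m$ consider the Euler angle map

$$(a,b,c)\mapsto G_i(a)\,G_j(b)\,G_i(c)\,G_j(-\eta/4)$$

into the rotation group of the coordinates $i,j,N$. At $(0,\eta/4,0)$ it has the value $I$ and a nonsingular derivative. Hence every sufficiently small rotation in the plane $(i,j)$ is such a product, with angles whose moduli sum to less than $\eta$. While this product is applied, $w$ stays within $\eta$ of $e_N$, and it ends at $e_N$. These small rotations generate $SO(N)$, so finitely many steps make $W$ diagonal. From then on we take $\phi=0$. Then $g_{k+1}=z_{k+1}$, and the sequence is a multiple of the run in Lemma 5.

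Now we construct $F$. All constants are independent of $\eta$ and $k$. Lemma 3(ii) and the Kantorovich bound give $\|z_{k+1}\|_B\le\frac{\kappa-1}{\kappa+1}\|g_k\|_B$. By (6) we thus have $\|g_{k+1}\|_B\le\frac\kappa{\kappa+1}\|g_k\|_B$ for small $\eta$. Put

$$d_k=\sum_{j>k}(z_j-g_j),\qquad x_k=B(g_k-d_k).$$

Only finitely many $d_k$ are nonzero, $\|d_k\|=O(\eta)\|g_k\|$, and $A(x_{k+1}-x_k)=z_{k+1}-g_k$. For small $\eta$ the ratios $\|x_{k+1}\|_A/\|x_k\|_A$ are bounded by a constant less than $1$. Hence for some constant $c\in(0,1)$ the balls $\|x-x_k\|_A\le c\|x_k\|_A$ are disjoint.

Take a smooth cutoff $\chi$ that equals $1$ near $0$ and is supported in $\|x\|_A<c$. Let $F$ be the gradient of

$$\tfrac12x^\top Ax+\sum_k\chi\Big(\frac{x-x_k}{\|x_k\|_A}\Big)\,d_k^\top(x-x_k).$$

Then $\|F'-A\|=O(\eta)$ everywhere, $F(x)=Ax$ near $0$, $F(x_k)=g_k$ and $F'(x_k)=A$. By induction (1) holds along the cold started run from $x_0$, and its iterates are the $x_k$. □

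On exactly affine problems the cold start can be more favourable. Suppose that $n=N$ and that CG has not terminated after $m$ steps. Then $F_0,\dots,F_m$ are the CG residuals, and $\langle F_0,F_m\rangle_B=\|F_m\|_B^2$. By (3),

$$F_{m+1}=\frac{\|F_m\|_B^2}{\|F_0\|_B^2}\,F_0,$$

and by Lemma 3 the pattern repeats. Every $m+1$ steps thus gain the square of what the first $m$ steps gained. In this special case one does see a speedup by almost two, as suggested in [GSW07].

## 5 The effect of the exact line-search

Once directions have been discarded, $F_k$ need no longer lie in the window. The comparison with a minimal residual step, which proves the convergence of GMRES($m$), is then not available. Nevertheless the iteration cannot stall.

**Theorem 8** *Let $K=N+m\lceil\kappa^5\rceil$. There is a constant $c=c(m,\kappa)<1$ such that $\|F_{k+K}\|\le c\|F_k\|$ in every run with exact steps, in every dimension. In particular $T^{\rm exact}_m(\kappa)<\infty$.*

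**Proof:** Every state of a run is an admissible initialization. If the assertion fails, there is therefore a sequence of runs with $\|F_0\|=1$ and $\|F_K\|\to1$.

Compress $B$ to the span of $F_0$, the initial window and $z_1,\dots,z_K$. This preserves both (2) and $I\preceq B\preceq\kappa I$, so we may assume that the dimension is fixed. By (2), $z_k$ is a $B$-orthogonal projection of $(I-B^{-1}/\iota)F_{k-1}$ and hence bounded. Moreover $\|z_k\|\ge\|F_k\|$. Along a subsequence all quantities thus converge, and (2) holds in the limit.

The line-search makes $F_k$ orthogonal to $F_k-F_{k-1}$ and to $F_k-z_k$. In the limit all $F_k$ therefore equal one unit vector $f$, and

$$z_k=f+y_k\quad\text{with}\quad y_k\perp f,\qquad1\le k\le K .$$

We show that this is impossible.

Put $p_k=By_k+f/\iota$, which lies in $\mathcal V_{k-1}$, and note that $p_k^\top y_j=\langle y_k,y_j\rangle_B$. From $p_k^\top z_k=0$ we get

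$$p_k^\top f=\langle f,y_k\rangle_B+1/\iota=-\|y_k\|_B^2. \tag{7}$$

In particular $\|y_k\|_B\le\|f\|_B\le\sqrt\kappa$. For $k>N$ the vector $z_{k-N}$ is orthogonal to $\mathcal V_{k-1}$ as well, so that $\langle y_k,y_k-y_{k-N}\rangle_B=0$. Summation gives

$$\sum_{k=N+1}^K\|y_k-y_{k-N}\|_B^2=\sum_{k=N+1}^K\big(\|y_{k-N}\|_B^2-\|y_k\|_B^2\big)\le N\kappa. \tag{8}$$

Next let $\hat y_j=y_j/(1+\|y_j\|^2)$, and for $k\ge N$ let $w_k=\sum_{j=k-m}^k\hat y_j$. The orthogonal projection of $f$ onto the span of $z_{k-m},\dots,z_k$ is

$$\sum_{j=k-m}^k\frac{z_j}{\|z_j\|^2}=\nu_kf+w_k,\qquad\nu_k=\sum_{j=k-m}^k\|z_j\|^{-2}\le1,$$

where the last bound is Bessel's inequality. As $p_k$ lies in that span, (7) yields

$$\langle y_k,w_k\rangle_B=(1-\nu_k)\,p_k^\top f\le0. \tag{9}$$

Since $\iota\le1$ and $B\succeq I$, (7) also gives $\langle f,\hat y_j\rangle_B\le-1$. Hence $\|w_k\|_B^2\ge N^2/\kappa$.

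The map $y\mapsto y/(1+\|y\|^2)$ is bounded by $1/2$ and has Lipschitz constant $1$. Furthermore $w_l-w_{l-1}=\hat y_l-\hat y_{l-N}$. For $k\ge N+m$ we therefore obtain from (9)

$$\frac{N^2}\kappa\le\sum_{j=k-m}^k\langle\hat y_j,w_k\rangle_B\le\sum_{j=k-m}^k\langle\hat y_j,w_k-w_j\rangle_B\le\frac{N\kappa}2\sum_{l=k-m+1}^k\|y_l-y_{l-N}\| .$$

By the Cauchy–Schwarz inequality any $m$ consecutive terms on the left of (8) sum to more than $N/\kappa^4$. There are $\lceil\kappa^5\rceil$ disjoint such blocks, which contradicts (8). □

### Slow Runs

With unlimited memory the line-search yields the smallest residual in the Krylov space. With a sliding window it can cost an additional factor of order $\kappa$.

**Theorem 9**

*(i) If $m+1\le(\kappa-1)/2$, then $T_m^{\rm exact}(\kappa)\ge\dfrac{(\kappa-1)^2}{6(m+1)}$.*

*(ii) For every $m$ one has $T_m^{\rm exact}(\kappa)\ge(\kappa-13)/10$.*

**Proof:** Let $Z$ be the cyclic shift on $\mathbb R^N$ and $v_k=Z^ke_0$. For an integer $1\le L\le N$ put

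$$M=\frac1{L^2}\sum_{i,j=0}^{L-1}Z^{i-j},\qquad B=I+(\kappa-1)M,\qquad\iota=1 .$$

Then $0\preceq M\preceq I$. The numbers $a_j=L\,v_k^\top Mv_{k-j}$ do not depend on $k$ and satisfy $1-j/L\le a_j\le1$ for $j\ge0$. For $0<q<1$ define

$$f_k=\sum_{j=0}^mq^jv_{k-j},\qquad\rho=\frac{q+q^m}{1+q^N},\qquad\zeta=\frac{q+q^m}{1+q}\cdot\frac{1-q^N}{1-q}.$$

All $f_k$ have the squared norm $(1-q^{2N})/(1-q^2)$, and $f_{k+1}=qf_k+(1-q^N)v_{k+1}$. Direct substitution now gives

$$f_{k+1}^\top f_k=\rho\,\|f_k\|^2,\qquad\rho f_{k+1}=\rho q\,f_k+(1-\rho q)\,\zeta v_{k+1}.$$

Since $\rho<1$, these identities show that $\rho f_{k+1}$ is the point of least norm on the line through $f_k$ and $\zeta v_{k+1}$.

By (3), the residual $f_k$ and the window $(v_{k-m+1},\dots,v_k)$ produce

$$z=\frac{\kappa-1}{\kappa-1+L}\,\mu(q)\,\frac{1-q^N}{1-q}\,v_{k+1},\qquad\mu(q)=\frac{\sum_{j=0}^mq^ja_{j+1}}{\sum_{j=0}^mq^j}.$$

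Consequently $F_k=\rho^kf_k$ is a run with exact steps provided that

$$\frac{q+q^m}{1+q}=\frac{\kappa-1}{\kappa-1+L}\,\mu(q). \tag{10}$$

Its effort is

$$T=\frac{q+q^m}{(1-q)(1-q^m)}.$$

For (i) take $L=N$, so that $\mu\equiv1$. Then (10) reads $q+q^m=\tau_m(1-q^m)$, which has a root in $(0,1)$. This root satisfies $q^m\ge(\tau_m-1)/(\tau_m+1)$. Since $\tau_m\ge2$,

$$m(1-q)\le-m\ln q\le\ln\frac{\tau_m+1}{\tau_m-1}\le\frac3{\tau_m}.$$

Hence $T=\tau_m/(1-q)\ge m\tau_m^2/3\ge N\tau_m^2/6$, as claimed.

For (ii) we may assume $\kappa>13$ and, by (i), $N>(\kappa-1)/2$. Take $L=\lfloor(\kappa-1)/2\rfloor$, so that $6\le L\le m$. The mean of $j+1$ under the weights $q^j$ is at most $1/(1-q)$, and thus

$$1-\frac1{L(1-q)}\le\mu(q)\le1 .$$

At $q_0=1-5/L$ the left side of (10) is at most $\frac12+\mathrm e^{-5}$. The right side is at least $\frac23\cdot\frac45$, which is larger. As $q\to1$ the left side tends to $1$, while the right side stays below a constant less than $1$. So (10) has a root $q>q_0$, and $T\ge q/(1-q)\ge L/5-1\ge(\kappa-13)/10$. □

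For fixed $m$ the squared condition number requires neither a special window nor a nonlinearity.

**Theorem 10** *Let $A^0\in\mathbb R^{N\times N}$ be symmetric with simple eigenvalues $0=\lambda_0<\dots<\lambda_m=1$, and let $b$ be orthogonal to none of its eigenvectors. Put $A=\epsilon I+(1-\epsilon)A^0$ with $\epsilon=1/\kappa$. There are constants $C$ and $\kappa_0$, depending on $A^0$ and $b$, such that for $\kappa\ge\kappa_0$ the cold started run from $x_0=0$ with exact steps satisfies*

$$\|F_{k+1}\|\ge(1-C/\kappa^2)\,\|F_k\|>0\qquad\text{for all }k\ge m .$$

**Proof:** The first $m$ steps are those of the method with unlimited memory. By [GSW07, Theorem 5], $v_0,\dots,v_m$ is up to signs the Lanczos basis generated by $b$, and $F_m$ is the GMRES residual. The basis does not depend on $\epsilon$. The assumption on $b$ ensures $F_m\neq0$. Since $AF_m\perp v_0,\dots,v_{m-1}$, the vector $F_m$ is parallel to $Bv_m$.

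Let $u$ be a unit nullvector of $A^0$. In the Lanczos basis $A^0$ is irreducible tridiagonal and $u$ belongs to an extreme eigenvalue, so $u^\top v_i\ne0$ for all $i$. Both $\epsilon B=uu^\top+O(\epsilon)$ and $1/\iota=1/\|Av_0\|$ extend smoothly to $\epsilon=0$. In particular $F_m$ is a multiple of $u+O(\epsilon)$.

By (3), all later steps apply maps $\Phi_0,\dots,\Phi_m$ in cyclic order. Here $\Phi_i(f,\epsilon)$ is the point of least norm on the line through $f$ and

$$z^{(i)}(f,\epsilon)=\frac{v_i^\top(\epsilon B-\epsilon I/\iota)f}{v_i^\top(\epsilon B)v_i}\,v_i .$$

These maps are homogeneous in $f$. Near $(u,0)$ we have $z^{(i)}\ne0$, and $\Phi_i$ is smooth there because

$$y_i\equiv z^{(i)}(u,0)-u=(I-uu^\top)v_i/(u^\top v_i)\ne0 .$$

For $\epsilon=0$ we have $u^\top z^{(i)}=u^\top f$. Thus $\Phi_i(\cdot,0)$ preserves the hyperplane $H=\{f:u^\top f=1\}$ and fixes $u$. Its derivative along $H$ at $u$ is the projector $I-y_iy_i^\top/\|y_i\|^2$. The $y_i$ span $u^\perp$, so the product of these $N$ projectors has norm less than $1$ on $u^\perp$.

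Let $\Psi_\epsilon$ denote one cycle of $N$ steps followed by rescaling to $H$. For all small $\epsilon$ it has a common Lipschitz constant less than $1$ on a fixed ball about $u$ in $H$. Moreover $\Psi_\epsilon(u)=u+O(\epsilon)$. The orbit of the rescaled $F_m$ therefore stays within $O(\epsilon)$ of $u$, and by smoothness so do the rescaled intermediate residuals. Hence $\|F_{k+1}-F_k\|=O(\epsilon)\|F_k\|$ uniformly for $k\ge m$. The assertion follows from $\|F_{k+1}\|^2=\|F_k\|^2-\|F_{k+1}-F_k\|^2$. □

The hypotheses hold, for instance, for the normalized Neumann Laplacian on a path with $m+1$ nodes and a point source at one end.

## 6 Comparison with restarting

Let $\gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. By the Chebyshev estimate [Saa03], a cycle of $m$ steps of CG or GMRES multiplies $\|F\|_B$ or $\|F\|$, respectively, by at most $1/\cosh(m\gamma)$. The effort of either restarted method is therefore at most

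$$\frac m{\ln\cosh(m\gamma)}=O\big(\kappa/m+\sqrt\kappa\,\big).$$

For fixed $m$ and $\kappa\to\infty$ this bound is asymptotic to $\kappa/(2m)$. By Theorem 6 the worst case of the sliding window with full steps is larger by the factor $2m/(m+1)$. Thus the factor of about two observed in [GSW07] is reversed in the worst case. For $m\ge\sqrt\kappa$ the gap is at least of order $\kappa^{1/6}$.

Table 1 evaluates the bounds. Its entries come from the formulas above and not from experiments.

**Table 1:** Worst case effort for $\kappa=10^6$, rounded to two digits

| $m$ | restarted, at most | sliding, full steps | sliding, exact steps, at least |
|---|---|---|---|
| 10 | $5.0\cdot10^4$ | $9.1\cdot10^4$ | $1.5\cdot10^{10}$ |
| 100 | $5.0\cdot10^3$ | $9.9\cdot10^3$ | $1.7\cdot10^{9}$ |
| 1000 | $7.5\cdot10^2$ | between $4.5\cdot10^3$ and $5.5\cdot10^3$ | $1.7\cdot10^{8}$ |

## 7 Conclusion and Outlook

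On symmetric positive definite systems the periodic adjoint Broyden method converges at a rate independent of the dimension, both with full and with exact steps. With full steps the Kantorovich factor improves to $(\kappa-1)/(\kappa+m)$ until $m$ reaches about $(6\kappa)^{1/3}$. Beyond that the worst case effort over all initial windows levels off at $\tau_*\sim2(\kappa/3\pi)^{2/3}$. The line-search that turns the full memory method into GMRES can square the condition number once directions are discarded. For this problem class the worst case analysis therefore favours full steps.

Several questions remain open. Outside the range of Theorem 6(i) we have determined the effort for finite $m$ only up to the additive term $\min\{\tau_m,\tau_*\}$, and thus within a factor of two. For cold starts on exactly affine problems all our upper bounds hold, but we have not shown that the lower bounds of Theorems 6 and 9 persist, apart from the order $\kappa^2$ for fixed $m$ in Theorem 10. Theorem 8 provides no explicit rate, so we do not know whether $\kappa^2$ is the true worst case order for exact steps. Finally, our convergence proofs use the symmetry of $A$, and the nonsymmetric case will need other arguments.

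## References

[Aka59] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

[BCD+26] J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal, and D. Orban. Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems. arXiv:2605.23761, 2026.

[CG18] F. E. Curtis and W. Guo. R-linear convergence of limited memory steepest descent. *IMA J. Numer. Anal.*, 38:720–742, 2018.

[DS11] A. Drăgănescu and F. Spinu. Sharp estimates for the convergence rate of Orthomin(k) for a class of linear systems. arXiv:1109.2669, 2011.

[GL03] P. E. Gill and M. W. Leonard. Limited-memory reduced-Hessian methods for large-scale unconstrained optimization. *SIAM J. Optim.*, 14:380–401, 2003.

[GSW07] A. Griewank, S. Schlenkrich, and A. Walther. Adjoint Broyden a la GMRES. Preprint, October 2007.

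[Kan48] L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk*, 3(6):89–185, 1948.

[KON98] T. G. Kolda, D. P. O'Leary, and L. Nazareth. BFGS with update skipping and varying memory. *SIAM J. Optim.*, 8:1060–1083, 1998.

[LZ26] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.

[Mon94] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. CBMS 84, AMS, 1994.

[Saa03] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2003.

[Vaa85] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.
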